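# Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov decision processes (MDPs) with $d$ features, horizon $H$, $A$ actions and an arbitrary state space. The best known regret over $K$ episodes is $\tilde O(d\sqrt{H^3K})$. The matching lower bound uses exponentially many actions, and a gap of $\sqrt d$ has remained even for $A=2$. We close this gap. Our algorithm, SplitLSVI, has regret
$$\tilde O\Big(\sqrt{dH^3K\min\{d,\log A\}}+d^5H^6\Big)$$
and runs in time $\tilde O(d^4H^3AK)$. Rewards and transitions are unknown, the initial states may be any sequence fixed in advance, and no simulator or coverage condition is needed. A lower bound shows that the leading term is optimal in all four parameters, up to logarithms of $d$, $H$ and $K$. The algorithm divides the episodes into layers and holds out half of each layer. This makes the covariates of its main regressions independent of their noise, although the states are generated by the MDP itself.

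## 1 Introduction

The linear MDP (Yang and Wang, 2019; Jin et al., 2020) is a basic model for reinforcement learning with function approximation. Its minimax regret is usually quoted as $\tilde\Theta(d\sqrt{H^3K})$, following the lower bound of Zhou et al. (2021) and the algorithms of He et al. (2023) and Agarwal et al. (2023). That lower bound uses $2^{\Omega(d)}$ actions. The algorithms maximize by enumerating actions, so they are efficient in a regime that the lower bound does not cover.

With few actions, two special cases are known to be easier. For $H=1$, SupLinUCB has regret $\tilde O(\sqrt{dK})$ (Auer, 2002; Chu et al., 2011). For tabular MDPs, where $d=SA$, the optimal regret is $\tilde\Theta(\sqrt{dH^3K})$. To our knowledge, it has been open whether this saving of $\sqrt d$ extends to general linear MDPs.

There are three obstacles. First, a confidence radius that does not grow with $d$ requires covariates that are independent of the regression noise. In a bandit, confidence widths depend only on past features and can safely guide exploration. In an MDP, the next state is both the noise at step $h$ and the source of the feature at step $h+1$. The widths therefore carry noise into later policies.

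Second, reaching uncertain states requires planning with unknown transitions. Standard optimistic planning incurs an error of order at least $d\sqrt K$, which would cancel the saving.

Third, a fixed-design confidence interval holds at one test point. There are infinitely many states, and the learner steers toward them using the estimates whose errors we need to control.

**Table 1: Leading regret terms.** Logarithms are omitted except in the last two rows.

| Model | Actions | Reference | Regret |
|---|---|---|---|
| Linear bandit | finite | Chu et al. (2011) | $\sqrt{dK}$ |
| Tabular MDP, $d=SA$ | finite | Zhang et al. (2024) | $\sqrt{dH^3K}$ |
| Linear MDP | any | Jin et al. (2020) | $\sqrt{d^3H^4K}$ |
| Linear MDP | any | Zanette et al. (2020) | $d\sqrt{H^4K}$ |
| Linear MDP | any | He et al. (2023); Agarwal et al. (2023) | $d\sqrt{H^3K}$ |
| Linear MDP | finite | **Theorem 1 (upper bound)** | $\sqrt{dH^3K\min\{d,\log A\}}$ |
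| Linear MDP | finite | **Theorem 2 (lower bound)** | $\sqrt{dH^3K\min\{d,\log A\}}$ |

**Main contributions.**

- We give a polynomial-time algorithm whose leading regret term is $\tilde O(\sqrt{dH^3K\min\{d,\log A\}})$. With polynomially many actions, this improves the best known rate by a factor of $\sqrt d$, up to logarithms.
- We show how to obtain fixed-design regressions in an online MDP. Each layer explores using only its pilot episodes and the layers before it. The error of this exploration is of lower order, and a dominating measure extends pointwise confidence intervals to all policies.
- We prove a matching lower bound for every $A\ge2$. It holds with known rewards and one fixed initial state.

## 2 Related Works

The closest results are LSVI-UCB++ (He et al., 2023) and VO$Q$L (Agarwal et al., 2023). We use several techniques from this line of work:

- variance-weighted regression (Zhou et al., 2021) and uncertainty-dependent weights (Zhou and Gu, 2022);
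- monotone value functions that are updated rarely (He et al., 2023);
- the decomposition of a regression target into $V^*$ and a small remainder (Azar et al., 2017; He et al., 2023).

Zhang et al. (2026) study gap-dependent regret for optimistic algorithms. Yang and Wang (2019) obtain sample complexity linear in $d$, assuming a generative model and anchor state-action pairs.

Layered estimation for finite-armed linear bandits is due to Auer (2002) and Chu et al. (2011), and was sharpened by Li et al. (2019). Ruan et al. (2021) place one self-normalized layer before the independent layers. Fan et al. (2023) combine this arrangement with known-variance weights and determinant-triggered updates in federated bandits. Our layers use the same combination, with estimated variances. These results assume oblivious contexts. For adaptive contexts and $A\le d$, Jin (2026) obtains the nearly minimax rate $\tilde O(A^{1/4}\sqrt{dK})$, so the assumption matters already at $H=1$. Layers have also been used in linear MDPs for uniform-PAC guarantees (He et al., 2021) and misspecification (Vial et al., 2022), with confidence radii polynomial in $d$.

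Our coarse layer is a version of the reward-free method of Wang et al. (2020). Wagenmaker et al. (2022a,b) developed first-order regret bounds for linear MDPs and used them to collect data cheaply. Our planner has that role, and we analyze it from scratch. Allowing the uncertainty of a policy to grow with its estimated regret follows Agarwal et al. (2014). Barycentric spanners (Awerbuch and Kleinberg, 2008) were used for coverage in low-rank MDPs by Huang et al. (2023).

## 3 System Model and Preliminaries

### 3.1 Problem Formulation

The state space is a standard Borel space, and there are $A\ge2$ actions. We write $z=(s,a)$. At step $h\in[H]$, playing $z$ produces a reward in $[0,1]$ and a next state. Given the past, their joint law depends only on $(h,z)$. A known feature map with $\|\phi(z)\|_2\le1$ describes the mean reward and the transition law:
$$\bar r_h(z)=\phi(z)^\top\theta_h,\qquad P_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot).$$
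The unknown parameters satisfy $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for bounded measurable $f$.

There are $K\ge2$ episodes. Their initial states $s_1^1,\dots,s_1^K$ are fixed in advance and revealed one at a time. By conditioning, this includes i.i.d. initial states. After seeing $s_1^k$, the learner chooses a Markov policy $\pi^k$ and observes $(z_h^k,r_h^k,s_{h+1}^k)_{h\le H}$. With the usual value functions $V^\pi$, $V^*$ and $Q^*$, the regret is
$$R_K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

### 3.2 Preliminaries

**Notation.** Let $\mathcal T_hf=\bar r_h+P_hf$, $\mathbb V_hf=P_hf^2-(P_hf)^2$ and $\phi_h^k=\phi(z_h^k)$. All functions at step $H+1$ are zero. The projection of $x$ onto an interval $I$ is $[x]_I$, taken to be $0$ if $I$ is empty. Ties are broken in a fixed order. For $f=(f_h)_{h\le H}$, define
$$J_\pi(f)=\mathbb E_\pi\sum_{h=1}^H f_h(z_h).$$
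This expectation is over a fresh trajectory from the current initial state, with $\pi$ and $f$ held fixed.

**Parameters.** Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Set
$$\iota=c_0\log(2dHK/\delta),\qquad m=\min\{d,\log A\},\qquad L=\lceil\log_2K\rceil,\qquad \epsilon_\ell=2^{-\ell}H,$$
$$\alpha=40\sqrt{m+\iota},\qquad \beta_0=dH\sqrt\iota,\qquad \beta=3\iota\sqrt{d^3H},\qquad \gamma=dH\iota.$$
In our bounds, $\tilde O$ hides only powers of $\iota$.

**Lazy trackers.** We use the determinant rule of Abbasi-Yadkori et al. (2011). A *tracker* $\Sigma$ with parameter $\lambda$ stores matrices $\Sigma_h$ and frozen copies $\bar\Sigma_h$ for $h\in[H]$, all initially $\lambda I$. Inserting trajectory $k$ with weights $\omega_h^k$ adds $\phi_h^k\phi_h^{k\top}/\omega_h^k$ to $\Sigma_h$. If then $\det\Sigma_h>2\det\bar\Sigma_h$ for some $h$, the tracker *refreshes*, setting $\bar\Sigma_h\leftarrow\Sigma_h$ for all $h$. The creation of a tracker also counts as a refresh.

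## 4 The SplitLSVI Framework

The algorithm has a coarse layer $0$ and fine layers $1,\dots,L$. Each fine layer consists of a planner and a held-out regression.

**Building block: the coarse layer.** Layer $0$ supplies intervals $\mathcal I_h(z)$ for $Q_h^*(z)$ and variance bounds $v_h(z)$. Initially $\mathcal I_h(z)=[0,H-h+1]$. The layer has a tracker $\Gamma$ with $\lambda=1$ and unit weights. For a function $f$ of the reward and next state, put
$$\hat{\mathbb E}_hf(z)=\phi(z)^\top\Gamma_h^{-1}\sum_{\tau\text{ in layer }0}\phi_h^\tau f(r_h^\tau,s_{h+1}^\tau).$$

> **Algorithm 1: Coarse update.** At each refresh of $\Gamma$, for $h=H,\dots,1$:
>
> 1. Set $u_h=\beta_0\|\phi\|_{\bar\Gamma_h^{-1}}$.
> 2. Set $\tilde Q_h=[\hat{\mathbb E}_h(r+\tilde V_{h+1})]_{[0,H-h+1]}$ and $\tilde V_h(s)=\max_a\tilde Q_h(s,a)$.
> 3. Set $W_h(z)=[\hat{\mathbb E}_hW_{h+1}(z)+2u_h(z)]_{[0,H]}$ and $W_h(s)=\max_aW_h(s,a)$.
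> 4. Set $v_h=1+\big[\hat{\mathbb E}_h\tilde V_{h+1}^2-([\hat{\mathbb E}_h\tilde V_{h+1}]_{[0,H]})^2\big]_{[0,H^2]}+8\gamma W_h$.
> 5. Intersect $\mathcal I_h(z)$ with $[\tilde Q_h(z)-W_h(z),\,\tilde Q_h(z)+W_h(z)]$.

**Building block: the planner.** A planner is given known bonuses $b_h\in[0,H]$ and costs $c_h\ge0$, with $\min_ac_h(s,a)=0$ for every $s$. It maintains an upper estimate of $\max_\pi J_\pi(b-c)$.

> **Algorithm 2: Planner$(b,c)$.**
>
> 1. Set $G_h\equiv(H-h)H$ and create a tracker $\Sigma$ with $\lambda=H^{-4}$. At all times, $U_h(s)=\max_a(b_h-c_h+G_h)(s,a)$, and the planner's policy takes the maximizing action.
> 2. On receiving trajectory $k$, store it and insert it into $\Sigma$ with weights
> $$\rho_h^k=H^2\big(G_h(z_h^k)+\beta\|\phi_h^k\|_{\bar\Sigma_h^{-1}}\big)+1/K.$$
> 3. At each refresh, for $h=H,\dots,1$, compute $w_h=\Sigma_h^{-1}\sum_\tau\phi_h^\tau U_{h+1}(s_{h+1}^\tau)/\rho_h^\tau$ over the stored trajectories, and set
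> $$G_h\leftarrow\min\big\{G_h,\ (\phi^\top w_h+\beta\|\phi\|_{\bar\Sigma_h^{-1}})_+\big\}.$$

Because every state has a zero-cost action, $0\le U_h\le(H-h+1)H$. Hence $U_h$ has small variance wherever it has small mean, and the weights exploit this.

**Held-out regression.** Fine layer $\ell$ has a tracker $\Lambda_\ell$ with $\lambda=1/(dH^2)$. It also has a separate set $\mathcal D_\ell$ of held-out trajectories with stored weights $\omega_h^\tau$. At each refresh of $\Lambda_\ell$, it computes, for $h=H,\dots,1$,
$$\Xi_{\ell,h}=\frac{I}{dH^2}+\sum_{\tau\in\mathcal D_\ell}\frac{\phi_h^\tau\phi_h^{\tau\top}}{\omega_h^\tau},\qquad \hat w_{\ell,h}=\Xi_{\ell,h}^{-1}\sum_{\tau\in\mathcal D_\ell}\frac{\phi_h^\tau\big(r_h^\tau+\hat V_{\ell,h+1}(s_{h+1}^\tau)\big)}{\omega_h^\tau},\tag{1}$$
$$\hat Q_{\ell,h}(z)=[\phi(z)^\top\hat w_{\ell,h}]_{\mathcal I_h(z)},\qquad \hat V_{\ell,h}(s)=\max_a\hat Q_{\ell,h}(s,a),\tag{2}$$
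$$g_{\ell,h}(s,a)=\hat V_{\ell,h}(s)-\hat Q_{\ell,h}(s,a),\qquad b_{\ell,h}=\min\{H,\ \alpha\|\phi\|_{\bar\Lambda_{\ell,h}^{-1}}\}.\tag{3}$$
These functions stay fixed until the next refresh of $\Lambda_\ell$. We set $g_0=0$. The bonus $b_\ell$ does not use $\mathcal D_\ell$, not even its features.

## 5 Regret Minimization with SplitLSVI

### 5.1 Algorithm

An episode is assigned to the first layer that is still uncertain about its initial state.

> **Algorithm 3: SplitLSVI.** Initialize layers $0,\dots,L$ in order. Layer $\ell\ge1$ runs Planner$(b_\ell,\,g_{\ell-1}/8)$, whose value is denoted by $U_\ell$. In episode $k$:
>
> 1. If $W_1(s_1^k)>1/(d\iota)$, assign the episode to layer $0$. Play greedily with respect to $W$, insert the trajectory into $\Gamma$, and go to the next episode.
> 2. Otherwise, assign it to the smallest $\ell\in[L]$ with $U_{\ell,1}(s_1^k)>\epsilon_\ell$. If there is none, play greedily with respect to $\hat Q_L$, discard the trajectory, and go to the next episode.
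> 3. Play the policy of planner $\ell$, and set $\omega_h^k=v_h(z_h^k)+\gamma^2\|\phi_h^k\|^2_{\bar\Lambda_{\ell,h}^{-1}}$.
> 4. Toss an independent fair coin. On heads, the episode is a *pilot*: give it to planner $\ell$ and insert it into $\Lambda_\ell$ with weights $\omega_h^k$. On tails, it is *held out*: add it and these weights to $\mathcal D_\ell$.
> 5. If $\Lambda_\ell$ refreshed, recompute (1)–(3). Restart planner $\ell$, and planner $\ell+1$ if $\ell<L$, with the new inputs and no data.

### 5.2 Performance Analysis

**Theorem 1.** *With probability at least $1-\delta$, SplitLSVI satisfies*
$$R_K=O\Big(\iota\sqrt{dH^3K\big(\min\{d,\log A\}+\iota\big)}+d^5H^6\iota^5\Big).$$
*It uses $O(d^4H^3AK\iota^2)$ arithmetic operations and feature evaluations.*

*Remark 1.* If $A$ is polynomial in $d$, $H$ and $K$, the leading term is $\tilde O(\sqrt{dH^3K})$. This recovers the optimal leading terms for tabular MDPs and finite-armed linear bandits. For $A\ge2^d$, it recovers $\tilde O(d\sqrt{H^3K})$.

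*Remark 2.* Up to logarithms, the leading term dominates once $K\ge d^9H^9$. We do not claim optimality for smaller $K$, or for initial states that react to the learner.

**Regret analysis of SplitLSVI.** We outline the argument here and prove it in Appendices A–C. The data in $\mathcal D_\ell$ affect only episodes that pass layer $\ell$, and those episodes never update layers $0,\dots,\ell$. Each regression in (1) therefore has a fixed design. The coarse layer makes $\hat V_\ell-V^*$ small enough that covering the possible targets costs only a constant in the radius. This gives Bellman errors bounded by $b_\ell$ on average under every policy.

If an episode passes layer $\ell$, every nearly optimal policy has a small expected bonus. It follows that $J_\pi(g_\ell)$ estimates the regret of every policy within a constant factor and an additive $O(\epsilon_\ell)$. Planner $\ell+1$ is charged this estimate, so its regret is controlled by the bonuses it collects. These sum to $\tilde O(\alpha\sqrt{dH^3K})$, plus lower-order terms, by the law of total variance.

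## 6 A Matching Lower Bound

**Theorem 2.** *Let $d,H\ge4$, $A\ge2$ and $K\ge d^2H$. For every learner, there is a linear MDP with $A$ actions, known rewards and one fixed initial state on which*
$$\mathbb E R_K\ge\frac1{5120}\sqrt{dH^3K\min\{d,\log A\}}.$$

*Remark 3.* The construction adapts the hypercube instance of Zhou et al. (2021). It spreads the unknown signs over about $d/m$ states, so that an action has to specify only about $m$ of them. The proof is in Appendix D.

## 7 Extensions of SplitLSVI

### 7.1 Learning a Near-Optimal Policy

**Corollary 3.** *With a fixed initial state, $\tilde O(dmH^3/\varepsilon^2+d^5H^6/\varepsilon)$ episodes suffice to output an $\varepsilon$-optimal mixture of policies with probability at least $1-\delta$.*

*Proof.* The uniform mixture of $\pi^1,\dots,\pi^K$ has suboptimality $R_K/K$. Apply Theorem 1. ∎

### 7.2 Limited Adaptivity

**Corollary 4.** *The rule by which SplitLSVI maps initial states to policies changes $O(d^2H^2\iota^3)$ times.*

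*Proof.* The rule changes only when a tracker refreshes. By Lemma A.3, each tracker refreshes at most $dH\iota$ times. Each planner therefore has at most $2dH\iota$ runs, so there are $O(LdH\iota)$ trackers. ∎

## 8 Conclusion

For polynomially large $K$, the minimax regret of linear MDPs with $A$ actions and oblivious initial states is $\tilde\Theta(\sqrt{dH^3K\min\{d,\log A\}})$, and it is attainable in polynomial time. With few actions, a linear MDP thus has the same leading regret as a tabular MDP with $d$ state-action pairs. Removing the lower-order term and treating a single trajectory without resets are natural next questions.

## Appendix A. Supporting Lemmas

Put $p=(\delta/(2dHK))^{10}$. We call an event *likely* if it fails with probability at most $2p$. The proof of Theorem 1 intersects at most $6HK^2$ likely events, so its failure probability is at most $\delta$.

For any fixed polynomial in $d,H,K,\iota,1/\delta$, a large enough $c_0$ makes its logarithm an arbitrarily small constant fraction of $\iota$. We use this finitely many times. In sums over episodes, each function has the value it had at the start of that episode.

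**Lemma A.1** (Standard inequalities). *Let $q\in(0,1)$.*

1. *(Ville.) If $X_t$ is adapted and $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le1$, then with probability at least $1-q$, $\sum_{t\le n}X_t\le\log(1/q)$ for all $n$.*
2. *(Bernstein.) A sum of independent centered variables, each bounded by $R$ in absolute value and with total variance at most $V$, exceeds $\sqrt{2Vt}+2Rt/3$ in absolute value with probability at most $2e^{-t}$.*
3. *(Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\phi_t$ be predictable, let $\xi_t$ be martingale differences with $|\xi_t|\le R$, and let $\Gamma_n=I+\sum_{t\le n}\phi_t\phi_t^\top$. With probability at least $1-q$, for all $n$,*
$$\Big\|\sum_{t\le n}\phi_t\xi_t\Big\|^2_{\Gamma_n^{-1}}\le2R^2\log\big(\sqrt{\det\Gamma_n}/q\big).$$

**Lemma A.2** (Covering). *Consider $n$ functions of the form $\phi^\top w+\sqrt{\phi^\top X\phi}$, with $X\succeq0$ and $\|w\|_2,\|X\|_F\le R$. Apply to them a fixed map that is $1$-Lipschitz for the supremum norm. For $\eta\le1$, the resulting class contains an $\eta$-net of log-cardinality at most $2nd^2\log(1+8R/\eta^2)$.*

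*Proof.* Take an $\eta/2$-net for each $w$ and an $\eta^2/4$-net for each $X$. Use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and the volume bound on nets. ∎

**Lemma A.3** (Trackers). *A tracker with $\lambda\ge1/(dH^4)$ is created at a stopping time and serves a predictable set of episodes. Before each served episode, a policy and weight functions $\omega_h\ge\max\{1/K,\|\phi\|^2_{\bar\Sigma_h^{-1}}\}$ are fixed. The trajectory is inserted either always, or when an independent fair coin shows heads. Let $\psi_h=\|\phi\|^2_{\bar\Sigma_h^{-1}}/\omega_h$. Then the tracker refreshes at most $dH\iota$ times, and it is likely that*
$$\sum_{k\text{ served}}J_{\pi^k}(\psi)\le dH\iota.$$

*Proof.* Each $\log\det\Sigma_h$ increases in total by at most $D=d\log(1+K^2/\lambda)$. Every refresh after the first at least doubles $\prod_h\det\bar\Sigma_h$. This proves the first claim.

Before an episode, $\Sigma_h\succeq\bar\Sigma_h$ and $\det\Sigma_h\le2\det\bar\Sigma_h$, so $\Sigma_h\preceq2\bar\Sigma_h$. An insertion therefore raises $\log\det\Sigma_h$ by at least $\log(1+\psi_h/2)\ge\psi_h/4$.

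Let $X_k=\sum_h\psi_h(z_h^k)$ if the trajectory is inserted, and $X_k=0$ otherwise. Then $X_k\in[0,H]$ and $\sum_kX_k\le4HD$. In a served episode, its conditional mean $\bar X_k$ is at least $J_{\pi^k}(\psi)/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Ville's inequality applies to $(\bar X_k/2-X_k)/H$. With probability at least $1-p$,
$$\sum_kJ_{\pi^k}(\psi)\le16HD+4H\log(1/p)\le dH\iota.\qquad∎$$

All trackers in Algorithm 3 meet these conditions. For the planner, use $\|\phi\|_{\bar\Sigma_h^{-1}}\le H^2$.

**Lemma A.4** (Domination). *Fix an initial state and a step $h$. There is a probability measure $\nu$ such that $\mathbb P_\pi(s_h\in B)\le2d\,\nu(B)$ for all policies $\pi$ and measurable sets $B$.*

*Proof.* For $h=1$, take the point mass at the initial state. For $h\ge2$, choose $z_1,\dots,z_{d'}$ whose features form a basis of the span of all features, with absolute determinant at least half the supremum. By Cramer's rule, every $\phi(z)$ has coefficients in $[-2,2]$ in this basis. Hence $P_{h-1}(B\mid z)\le2\sum_iP_{h-1}(B\mid z_i)$. Let $\nu$ be the average of the measures $P_{h-1}(\cdot\mid z_i)$. ∎

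## Appendix B. Lemmas for the Subroutines

**Lemma B.1** (Coarse layer). *It is likely that the following hold at all times.*

1. *We have $Q_h^*\in\mathcal I_h$ pointwise, and $v_h\ge1+\mathbb V_hV_{h+1}^*$.*
2. *Suppose $Q\in\mathcal I_{h+1}$ pointwise, where $\mathcal I_{H+1}=\{0\}$, and let $V(s)=\max_aQ(s,a)$. Then $\mathcal T_hV\in\mathcal I_h$ pointwise. Moreover, $P_h(V-V_{h+1}^*)^2\le2v_h/(d\iota)$ for the current and every earlier version of $v_h$.*
3. *If the initial state satisfies $W_1(s_1)\le1/(d\iota)$, then $J_\pi(v)\le18H^2$ for every $\pi$.*
4. *At most $9d^5H^4\iota^4$ episodes are assigned to layer $0$.*

*Proof.* Consider the four targets $r+\tilde V_{h+1}$, $\tilde V_{h+1}$, $\tilde V_{h+1}^2/H$ and $W_{h+1}$. Each lies in $[0,H]$ and has conditional mean $\phi^\top w$ with $\|w\|_2\le H\sqrt d$. Their parameters are polynomially bounded. By Lemma A.2, each ranges over a class with a $(2/K)$-net whose log-cardinality is a small constant fraction of $d^2\iota$.

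Apply Lemma A.1(3) on these nets. In the $\Gamma_h$-norm, discretization adds at most $4$ to the coefficient error, and regularization adds at most $H\sqrt d$. Thus, with probability at least $1-p$, all four regressions have pointwise error at most $u_h$ at every refresh. In particular,
$$\min\{H,\ P_hW_{h+1}+u_h\}\le W_h\le P_hW_{h+1}+3u_h,\qquad P_hW_{h+1}\le W_h.\tag{4}$$

For $V$ as in part 2, every version so far satisfies $|V-\tilde V_{h+1}|\le W_{h+1}$. Also $\mathcal T_hV\in[0,H-h+1]$. Therefore
$$|\mathcal T_hV-\tilde Q_h|\le\min\{H,\ P_hW_{h+1}+u_h\}\le W_h,$$
and so $\mathcal T_hV\in\mathcal I_h$. Backward induction gives $Q_h^*\in\mathcal I_h$.

The clipped variance estimate in Algorithm 1 is within $\min\{H^2,3Hu_h\}\le3HW_h$ of $\mathbb V_h\tilde V_{h+1}$. The latter is within $4HP_hW_{h+1}\le4HW_h$ of $\mathbb V_hV_{h+1}^*$. Since $H\le\gamma$,
$$1+\mathbb V_hV_{h+1}^*+\gamma W_h\le v_h\le1+\mathbb V_hV_{h+1}^*+15\gamma W_h.\tag{5}$$
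This completes part 1. For every version so far, $|V-V_{h+1}^*|\le\min\{H,2W_{h+1}\}$. Hence $P_h(V-V_{h+1}^*)^2\le2HW_h\le2v_h/(d\iota)$, which completes part 2.

For part 3, note that $V_h^*(s)\ge P_hV_{h+1}^*(s,a)\ge0$ for every action. Under any policy,
$$\mathbb E_\pi\sum_h\mathbb V_hV_{h+1}^*\le\mathbb E_\pi\sum_h\big(V_h^*(s_h)^2-(P_hV_{h+1}^*)^2\big)\le2H\,\mathbb E_\pi\sum_h\big(V_h^*(s_h)-P_hV_{h+1}^*\big)\le2H^2.$$
By (4), $\mathbb E_\pi W_h(z_h)\le W_1(s_1)$. Now (5) gives $J_\pi(v)\le H+2H^2+15H^2\le18H^2$.

Finally, let $n$ episodes be assigned to layer $0$. For their greedy policies, (4) gives $W_1(s_1^k)\le3J_{\pi^k}(u)$. Lemma A.3 and Cauchy–Schwarz yield $n/(d\iota)\le3\beta_0\sqrt{nH\cdot dH\iota}$, which is part 4. ∎

**Lemma B.2** (Planner). *For each run of a planner, it is likely that both statements hold.*

1. *At all times, $U_1(s_1)\ge J_\pi(b-c)$ for every initial state and policy.*
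2. *Summing over the episodes played by the run, both pilot and held out,*
$$\sum_k\big(U_1(s_1^k)+J_{\pi^k}(c)\big)\le2\sum_kJ_{\pi^k}(b)+64d^4H^5\iota^3.$$

*Proof.* Condition on the history at the start of the run, which fixes $b$ and $c$. We may regard each coin as tossed just before its episode. Write $M=H^2$ and $\beta_1=\beta/3$.

*Concentration.* Fix $h$ and index the step-$h$ data of the pilot episodes by $t$. The function $U_{h+1}$ always belongs to a fixed class $\mathcal U$ of $[0,M]$-valued functions. This class has the form in Lemma A.2, with $n\le dH\iota$ and polynomially bounded parameters. For $f\in\mathcal U$ and $\|y\|_2\le M\beta_1$, put
$$\kappa_t=[y^\top\phi_t/\rho_t]_{[-1/M,\,1/M]},\qquad \xi_t=f(s'_t)-P_hf(z_t),$$
where $s'_t$ is the next state. Then $|\kappa_t\xi_t|\le1$, and the conditional variance of $\xi_t$ is at most $MP_hf(z_t)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, Ville's inequality applies to $\kappa_t\xi_t-\kappa_t^2MP_hf(z_t)$.

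The partial sums are $3K$-Lipschitz in $f$ and $3MK^2$-Lipschitz in $y$. Take nets of radius $1/(6MK^2)$ for both. Their total log-cardinality is at most $d^3H\iota^2/2=\beta_1^2/2$. With probability at least $1-p$, we obtain for all $h,n,f,y$
$$\sum_{t\le n}\kappa_t\xi_t\le\sum_{t\le n}\kappa_t^2MP_hf(z_t)+\beta_1^2.\tag{6}$$

*Optimism.* Let $e_h=2\beta\|\phi\|_{\bar\Sigma_h^{-1}}$. We show by induction that after every refresh,
$$P_hU_{h+1}\le G_h\le P_hU_{h+1}+e_h.\tag{7}$$
The left inequality holds for the initial constants. At a refresh, let $f$ be the new $U_{h+1}$. The functions $U_{h+1}$ only decrease, so every earlier $G_h$ dominates $P_hf$. In particular, $MP_hf(z_t)\le\rho_t$ for all stored $t$.

Let $Z=\sum_t\phi_t\xi_t/\rho_t$. If $Z\ne0$, choose $y=\beta_1\Sigma_h^{-1}Z/\|Z\|_{\Sigma_h^{-1}}$. Then $\|y\|_{\Sigma_h}=\beta_1$ and $\|y\|_2\le M\beta_1$. Moreover, $|y^\top\phi_t|\le\beta_1\|\phi_t\|_{\Sigma_h^{-1}}\le\rho_t/M$, so no $\kappa_t$ is clipped. By (6),
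$$\beta_1\|Z\|_{\Sigma_h^{-1}}\le\|y\|_{\Sigma_h}^2+\beta_1^2=2\beta_1^2.$$
Regularization adds at most $H^{-2}\cdot M\sqrt d\le\beta_1$ to the coefficient error. Hence $|\phi^\top w_h-P_hf|\le\beta\|\phi\|_{\Sigma_h^{-1}}$, and the update of $G_h$ gives (7). Part 1 follows by backward induction on $h$.

*Total error.* Fix an episode with policy $\pi$, and write $B=J_\pi(b)$ and $E=J_\pi(e)$. Unrolling (7) along the planner's policy gives
$$U_1(s_1)+J_\pi(c)\le B+E,\qquad \mathbb E_\pi G_h(z_h)\le B+E.$$
Let $\rho_h=M(G_h+e_h/2)+1/K$ be the weight function, and let $\psi_h$ be as in Lemma A.3. By the AM–GM inequality,
$$e_h=2\beta\sqrt{\rho_h\psi_h}\le\frac{\rho_h}{4HM}+4HM\beta^2\psi_h.$$
Summing over $h$ and taking expectations,
$$E\le\frac{B+E}4+\frac E8+\frac1{4K}+4H^3\beta^2J_\pi(\psi).$$
Thus $E\le B+1/K+7H^3\beta^2J_\pi(\psi)$. Sum over the run and apply Lemma A.3, with $\beta^2=9d^3H\iota^2$. ∎

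## Appendix C. Supporting Lemmas and Proofs for SplitLSVI

**Proof outline.** We first compare the pilot and held-out designs and establish independence. These two facts bound the Bellman errors, which in turn control the estimated regrets. We then prove Theorem 1. The proof of the Bellman error bound is deferred to the end of this appendix.

**Lemma C.1** (Comparable designs). *For each $\ell$ and $h$, it is likely that $\Xi_{\ell,h}\succeq\bar\Lambda_{\ell,h}/4$ at every refresh of $\Lambda_\ell$.*

*Proof.* Drop the indices $\ell,h$. For $\|y\|_2\le\gamma H\sqrt d$ and an episode $t$ of the layer, let
$$X_t=\min\{1,(y^\top\phi_t)^2/\omega_t\}.$$
Regard the coin as tossed after the trajectory. On $[0,1]$ we have $(e^{x/4}+e^{-x/2})/2\le1$, by convexity and the values at the endpoints. Ville's inequality therefore applies to the increment equal to $X_t/4$ on heads and $-X_t/2$ on tails.

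Each $X_t$ is $2$-Lipschitz in $y$. A union bound over a $(1/K)$-net shows that it is likely that, for all such $y$ and at all times,
$$\sum_{\text{pilot}}X_t\le2\sum_{\text{held out}}X_t+d\iota.$$
At a refresh, take any $y$ with $\|y\|_{\bar\Lambda}=\gamma$. The frozen matrices increase over time, so $(y^\top\phi_t)^2\le\gamma^2\|\phi_t\|^2_{\bar\Lambda^{-1}}\le\omega_t$. No $X_t$ is clipped, and hence $\gamma^2\le2\|y\|_\Xi^2+d\iota$. Since $d\iota\le\gamma^2/2$, the claim follows. ∎

**Lemma C.2** (Fixed design). *The process can be realized so that, for each $\ell\ge1$ and $h$, there is a $\sigma$-field $\mathcal G_{\ell,h}$ with two properties.*

1. *It determines the entire evolution of layer $0$ and of $\Lambda_\ell$, the indices of all episodes ever placed in $\mathcal D_\ell$, and their pairs $z_h^\tau$ and weights $\omega_h^\tau$.*
2. *Given $\mathcal G_{\ell,h}$, the outcomes $(r_h^\tau,s_{h+1}^\tau)$ of those episodes are independent, each with the MDP's law at $(h,z_h^\tau)$.*

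*Proof.* An outcome can be generated as a measurable function of $(h,z)$ and a uniform seed. Draw in advance all coins and an independent seed for every combination of episode, step, layer and role, the roles being pilot and held out. Layer $0$ and discarded episodes have their own seeds. Each episode uses the seeds of its layer and role. These are selected before any of its seeds are used, so the process has the correct law.

Let $\mathcal G_\ell$ be generated by all coins, all seeds of layers below $\ell$, and the pilot seeds of layer $\ell$. We claim that before every episode, $\mathcal G_\ell$ determines the full state of the layers below $\ell$, together with planner $\ell$ and $\Lambda_\ell$.

Assume this before episode $k$. Because $s_1^k$ is fixed, these objects determine whether the episode is assigned to a layer at most $\ell$. If so, they determine the layer, the policy and the weight functions. An episode in a lower layer, or a pilot in layer $\ell$, uses seeds in $\mathcal G_\ell$. Every other episode leaves the listed objects unchanged. The claim follows by induction.

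Obtain $\mathcal G_{\ell,h}$ by adding the held-out seeds of layer $\ell$ at steps before $h$. This gives property 1. The held-out seeds at step $h$ are independent of $\mathcal G_{\ell,h}$ and of each other, which gives property 2. ∎

**Lemma C.3** (Bellman error). *Fix $k$, $\ell\ge1$ and $h$. It is likely that, if the conclusions of Lemmas B.1 and C.1 hold, then in episode $k$, for all policies $\pi$,*
$$\mathbb E_\pi\big|\hat Q_{\ell,h}-\mathcal T_h\hat V_{\ell,h+1}\big|(z_h)\le\mathbb E_\pi b_{\ell,h}(z_h)+\epsilon_L/H.$$

Let $\mathcal E$ be the intersection of the events in Lemmas B.1, B.2, C.1 and C.3, and in Lemma A.3 for the trackers $\Lambda_\ell$. There are $L\le K$ fine layers, each with at most $K+1$ planner runs. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma C.4** (Estimated regret). *Assume $\mathcal E$. Fix an episode with initial state $s$, and let $\Delta(\pi)=V_1^*(s)-V_1^\pi(s)$. If $U_{j,1}(s)\le\epsilon_j$ for all $1\le j\le\ell$, then for every $\pi$,*
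$$|J_\pi(g_\ell)-\Delta(\pi)|\le\tfrac12\Delta(\pi)+8\epsilon_\ell.$$

*Proof.* For $\ell=0$, use $g_0=0$ and $\Delta\le H=\epsilon_0$. Assume the claim for $\ell-1$. By Lemma B.2(1),
$$J_\pi(b_\ell)\le\epsilon_\ell+\tfrac18J_\pi(g_{\ell-1})\le3\epsilon_\ell+\tfrac3{16}\Delta(\pi).$$
Telescoping along a trajectory gives
$$V_1^\pi(s)-\hat V_{\ell,1}(s)+J_\pi(g_\ell)=\mathbb E_\pi\sum_h(\mathcal T_h\hat V_{\ell,h+1}-\hat Q_{\ell,h})(z_h).$$
Put $D=V_1^*(s)-\hat V_{\ell,1}(s)$. By Lemma C.3,
$$|D-\Delta(\pi)+J_\pi(g_\ell)|\le4\epsilon_\ell+\tfrac3{16}\Delta(\pi).\tag{8}$$
For an optimal policy, (8) and $g_\ell\ge0$ give $D\le4\epsilon_\ell$. For the policy that is greedy with respect to $\hat Q_\ell$, we have $J_\pi(g_\ell)=0$, so (8) gives $D\ge-4\epsilon_\ell$. Substituting $|D|\le4\epsilon_\ell$ into (8) proves the claim. ∎

**Proof of Theorem 1.** (**Regret analysis.**) Work on $\mathcal E$. Layer $0$ contributes at most $9d^5H^5\iota^4$, by Lemma B.1(4). A discarded episode has $J_{\pi^k}(g_L)=0$, so Lemma C.4 bounds its regret by $16\epsilon_L$. These episodes contribute at most $16H$.

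Let $\mathcal K_\ell$ be the set of episodes assigned to layer $\ell\ge1$. Each has passed the earlier layers and has $U_{\ell,1}(s_1^k)>\epsilon_\ell$. By Lemma C.4,
$$\Delta(\pi^k)\le2J_{\pi^k}(g_{\ell-1})+32\epsilon_\ell\le32\big(U_{\ell,1}(s_1^k)+J_{\pi^k}(g_{\ell-1}/8)\big).$$
Planner $\ell$ has at most $2dH\iota$ runs. Summing Lemma B.2(2) over them,
$$\sum_{k\in\mathcal K_\ell}\Delta(\pi^k)\le64\sum_{k\in\mathcal K_\ell}J_{\pi^k}(b_\ell)+O(d^5H^6\iota^4).\tag{9}$$

Write $x=\|\phi\|_{\bar\Lambda_{\ell,h}^{-1}}$ and $\psi_h=x^2/(v_h+\gamma^2x^2)$. If $\gamma^2x^2\le v_h$, then $x\le\sqrt{2v_h\psi_h}$. Otherwise $\psi_h\ge1/(2\gamma^2)$. In both cases,
$$b_{\ell,h}\le\alpha\sqrt{2v_h\psi_h}+2H\gamma^2\psi_h.$$
Every episode in $\mathcal K_\ell$ has passed layer $0$. Cauchy–Schwarz, Lemma B.1(3) and Lemma A.3 therefore give
$$\sum_{k\in\mathcal K_\ell}J_{\pi^k}(b_\ell)\le\alpha\sqrt{36H^2|\mathcal K_\ell|\cdot dH\iota}+2d^3H^4\iota^3.$$
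Insert this into (9) and sum over $\ell$, using $\sum_\ell\sqrt{|\mathcal K_\ell|}\le\sqrt{LK}$ and $L\le\iota$. This proves the regret bound.

(**Running time analysis.**) Every stored function is built from $O(dH\iota)$ linear and quadratic forms. Evaluating it at all actions of one state costs $O(Ad^3H\iota)$. Each of the at most $KH$ stored transitions is revisited in at most $dH\iota$ refreshes. This costs $O(d^4H^3AK\iota^2)$ in total. Selecting layers and actions takes $O(L+H)$ evaluations per episode, and the matrix operations cost $O(Hd^3)$ per episode. Both fit within the bound. ∎

**Proof of Lemma C.3.** Consider the last refresh of $\Lambda_\ell$ before episode $k$, and drop the indices $\ell,h$ where possible. Condition on $\mathcal G_{\ell,h}$. Parts 1 and 2 of Lemma B.1 and the inequality $\Xi\succeq\bar\Lambda/4$ are determined by this $\sigma$-field, so we may assume that they hold.

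Write $\|y\|_*=\|y\|_{\bar\Lambda^{-1}}$. For each held-out sample used at this refresh, set $\kappa_\tau(y)=y^\top\Xi^{-1}\phi_\tau/\omega_\tau$. These coefficients are fixed under the conditioning. Since $\omega_\tau\ge1+\gamma^2\|\phi_\tau\|_*^2\ge2\gamma\|\phi_\tau\|_*$, for $\|y\|_*=1$ we have
$$\sum_\tau\kappa_\tau(y)^2\omega_\tau\le\|y\|_{\Xi^{-1}}^2\le4,\qquad|\kappa_\tau(y)|\le\frac{4\|\phi_\tau\|_*}{\omega_\tau}\le\frac2\gamma.\tag{10}$$

Write $\mathcal T_h\hat V_{h+1}=\phi^\top w$ with $\|w\|_2\le H\sqrt d$, and put $\hat f=\hat V_{h+1}-V_{h+1}^*$. Then
$$y^\top(\hat w-w)=N(y)+N_{\hat f}(y)-\frac{y^\top\Xi^{-1}w}{dH^2},$$
where
$$N(y)=\sum_\tau\kappa_\tau(y)\big(r_\tau+V_{h+1}^*(s'_\tau)-Q_h^*(z_\tau)\big),\qquad N_f(y)=\sum_\tau\kappa_\tau(y)\big(f(s'_\tau)-P_hf(z_\tau)\big).$$
The regularization term is at most $\|y\|_{\Xi^{-1}}\le2\|y\|_*$ in absolute value.

Fix a $1/2$-net $\mathcal Y$ of the unit sphere of $\|\cdot\|_*$, with $|\mathcal Y|\le5^d$. The supremum of the absolute value of a linear functional on the sphere is at most twice its maximum on $\mathcal Y$.

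*The remainder.* The function $\hat f$ belongs to the conditionally fixed class
$$f_\theta(s)=\max_a[\phi(s,a)^\top\theta]_{\mathcal I_{h+1}(s,a)}-V_{h+1}^*(s),\qquad\|\theta\|_2\le dH^3K,$$
where the intervals are those in force at the refresh. By Lemma B.1(2), every member satisfies $|f_\theta|\le H$ and $P_hf_\theta^2(z_\tau)\le2\omega_\tau/(d\iota)$.

By (10), for a unit $y$, the sum $N_{f_\theta}(y)$ has variance at most $8/(d\iota)$ and summands bounded by $4/(d\iota)$. The summands are independent by Lemma C.2. Bernstein's inequality with $t=d\iota$ gives $|N_{f_\theta}(y)|\le7$, except with probability $2e^{-d\iota}$.

Take a union bound over $\mathcal Y$ and a $(1/K)$-net for $\theta$. Discretizing $\theta$ changes the sum by at most $4/\gamma\le1$. With probability at least $1-p$, therefore,
$$|N_{\hat f}(y)|\le16\|y\|_*\qquad\text{for all }y.$$

*The main term.* The variable $r_\tau+V_{h+1}^*(s'_\tau)$ lies in $[0,H]$. Its variance is at most $\frac12+2\mathbb V_hV_{h+1}^*(z_\tau)\le2\omega_\tau$, by Lemma B.1(1). Set $t=\iota+2m\le(d\iota)^2$. For a fixed unit $y$, Bernstein's inequality and (10) give
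$$|N(y)|\le4\sqrt t+\frac{4t}{3d\iota}\le6\sqrt t$$
except with probability $2e^{-t}$. Define the random set
$$B=\big\{s:\ |N(\phi(s,a))|>12\sqrt t\,\|\phi(s,a)\|_*\text{ for some }a\big\}.$$
Each fixed state belongs to $B$ with probability at most $2e^{-\iota}$. If $m=\log A$, this follows from a union bound over the actions. If $m=d$, it follows from a union bound over $\mathcal Y$.

Let $\nu$ be the measure in Lemma A.4 for $s_1^k$ and $h$. It does not depend on the data. By Fubini's theorem and Markov's inequality, $\nu(B)\le e^{-\iota/2}$ except with probability $2e^{-\iota/2}\le p$. On this event, $\mathbb P_\pi(s_h\in B)\le2de^{-\iota/2}$ for all policies simultaneously, including those chosen from the data.

*Combining the bounds.* At every state outside $B$ and for every action,
$$|\phi^\top\hat w-\mathcal T_h\hat V_{h+1}|\le(12\sqrt t+18)\|\phi\|_*\le\alpha\|\phi\|_*.$$
By Lemma B.1(2), $\mathcal T_h\hat V_{h+1}\in\mathcal I_h$. The projection in (2) therefore cannot increase the error, and it leaves an error of at most $H$ everywhere. The error is thus at most $b_{\ell,h}$ outside $B$. States in $B$ contribute at most
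$$2dHe^{-\iota/2}\le\frac1{2K}\le\frac{\epsilon_L}H$$
to its expectation. ∎

## Appendix D. Proof of the Lower Bound

**Proof of Theorem 2.** (**Construction.**) Set
$$q=\min\{\lfloor\log_2A\rfloor,\ d-2\},\qquad N=\Big\lfloor\frac{d-2}q\Big\rfloor,\qquad\eta=\sqrt{\frac N{32HK}}.$$
Then $q\ge m/2$ and $Nq\ge d/4$. Since $K\ge d^2H$, we also have $q\eta\le1/(2H)$.

Label the actions by vectors in $\{-1,1\}^q$, using every vector at least once. The states are $x_1,\dots,x_N$ and an absorbing state $\star$. Every episode starts at $x_1$. The reward is $1$ at $\star$ and $0$ elsewhere.

An instance is specified by vectors $\vartheta_{h,i}\in\{-1,1\}^q$. From $(x_i,a)$ at step $h$, the process moves to $\star$ with probability
$$\frac1H+\eta\,a^\top\vartheta_{h,i}\in\Big[\frac1{2H},\frac3{2H}\Big].$$
Otherwise it moves to a uniformly random state among $x_1,\dots,x_N$.

To verify linearity, use two special coordinates and $N$ blocks of $q$ coordinates, padded with zeros to dimension $d$. Let $a^{(i)}$ be $a$ placed in block $i$, and define the unit vectors
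$$\phi(\star,a)=e_1,\qquad\phi(x_i,a)=(e_2+q^{-1/2}a^{(i)})/\sqrt2.$$
The reward is $\phi^\top e_1$. For $\|f\|_\infty\le1$, let $\bar f=N^{-1}\sum_if(x_i)$. Then $P_hf=\phi^\top w$, where $w$ is linear in $f$ and has coordinates
$$f(\star),\qquad\sqrt2\big(\bar f+(f(\star)-\bar f)/H\big),\qquad\sqrt{2q}\,\eta\,\vartheta_{h,i,j}\,(f(\star)-\bar f).$$
Hence $\|w\|_2^2\le3+8q^2N\eta^2\le4\le d$, as required.

(**Cost of a wrong sign.**) The action $\vartheta_{h,i}$ is optimal at $(h,x_i)$, and it reaches $\star$ with probability $p_*=1/H+q\eta$. All states $x_i$ have the same optimal value. For $h\le H/2$,
$$V_{h+1}^*(\star)-V_{h+1}^*(x_i)=\sum_{j=0}^{H-h-1}(1-p_*)^j\ge H/8,$$
because the first $\lceil H/2\rceil$ terms are each at least $1/4$. Every wrong coordinate therefore adds at least $\eta H/4$ to $V_h^*(x_i)-Q_h^*(x_i,a)$.

For $2\le h\le H/2$, every policy visits $x_i$ at step $h$ with probability between $1/(4N)$ and $1/N$. The suboptimality of a policy is its expected sum of action gaps, so
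$$V_1^*(x_1)-V_1^\pi(x_1)\ge\frac{\eta H}{16N}\sum_{h=2}^{\lfloor H/2\rfloor}\sum_{i=1}^N\sum_{j=1}^q\pi_h(a_j\ne\vartheta_{h,i,j}\mid x_i).\tag{11}$$

(**Indistinguishability.**) Flip one sign $\vartheta_{h,i,j}$ that appears in (11). This changes only the transitions from $x_i$ at step $h$, where it changes the probability of reaching $\star$ by $2\eta$. The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ bounds the divergence per visit by $16H\eta^2$.

The expected number of visits is at most $K/N$. By the chain rule, the two laws of the whole interaction have divergence at most $16H\eta^2K/N=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

Now draw all signs uniformly. By pairing instances that differ in one sign, each summand in (11) has expectation at least $1/4$ for every $\pi^k$. Since $\lfloor H/2\rfloor-1\ge H/5$, the average expected regret is at least
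$$K\cdot\frac{\eta H}{16N}\cdot\frac H5\cdot\frac{Nq}4=\frac{\sqrt{q\cdot Nq\cdot H^3K}}{320\sqrt{32}}\ge\frac{\sqrt{dmH^3K}}{5120}.$$
Some instance has expected regret at least this average. ∎
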